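# On the dimension of the subspaces needed to verify high-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order Taylor models are affordable only in few variables, so one would like to verify high-order stationarity by examining low-dimensional subspaces. The smallest dimension for which this is possible is determined in this work, for every order $p$ and every number of variables $n\ge3$. Without constraints it is $1$ for $p\le3$, $2$ for $p=4$, and $n$ for $p\ge5$. It jumps from $1$ to $n$ at $p=4$ with box constraints, and at $p=2$ with general convex constraints. In particular, a point that violates a fifth-order necessary condition may be a strict local minimizer of a polynomial of degree six on every $C^2$ hypersurface that contains it. When only $\kappa$ directions of a box-constrained problem are degenerate, stationarity is decided on one explicit subspace of dimension at most $\binom{\kappa+\lfloor p/2\rfloor}{\kappa}-1$. This dimension is proved to be asymptotically optimal for $p\ge4$, and optimal up to $\kappa-1$ for odd $p\ge5$.

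## 1 Introduction

A natural way of showing that a point does not minimize a function is to exhibit a line along which the function decreases. For first- and second-order conditions nothing else is needed. Peano's classical example shows that lines are not enough in general; see [10] for the early history. Anandkumar and Ge [2] characterized unconstrained third-order stationarity by conditions that can be read along lines. Cartis, Gould, and Toint [5, 6] derived necessary conditions of higher order along feasible arcs. In [7] they pointed out that, beyond order three, the Taylor expansion at a non-optimal point need not decrease along any line.

Amaral, Andreani, Birgin, Marcondes, and Martínez [1] introduced coordinate descent methods with high-order models. One of their motivations was that escaping from a point by high-order means is affordable within a low-dimensional subspace. They considered two notions of stationarity. The first requires the point to be a local minimizer of the Taylor polynomial along every feasible line. The second requires it to be a local minimizer of the regularized Taylor polynomial on the whole feasible set. They showed that the second is strictly stronger, and that their method attains it within blocks of variables that are selected infinitely often.

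These two notions correspond to subspaces of dimensions $1$ and $n$. In this paper we ask what lies between them: *how large must the subspaces be for stationarity on all of them to imply stationarity?* We allow arbitrary subspaces, because coordinate subspaces already fail at order two. Indeed, the indefinite form $\|x\|^2-(\sum_i x_i)^2/(n-1)$ is nonnegative on every coordinate hyperplane.

Since the Taylor expansion of order $p$ of an arc spans at most $p$ dimensions, one might expect an answer that depends only on $p$. The actual answer, for $n\ge3$, is the following.

| Feasible sets | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| $\mathbb R^n$ | 1 | 1 | 1 | 2 | $n$ |
| Boxes, or polyhedra | 1 | 1 | 1 | $n$ | $n$ |
| Closed convex sets | 1 | $n$ | $n$ | $n$ | $n$ |

*Table 1: Smallest dimension of the subspaces on which stationarity of order $p$ must be tested.*

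The first column is elementary, and the entries $1$ and $2$ of the first row are essentially contained in the works mentioned above. To our knowledge, the entries $n$, the location of the jumps, and the sharp dependence on the number of degenerate directions are new.

The paper has the following structure. Section 2 contains the definitions. In Section 3 we prove that lines and planes suffice for low orders, and in Section 4 that the whole space is needed for the remaining ones. Section 5 estimates the necessary dimension in terms of degeneracy. Consequences for optimality conditions and algorithms are discussed in Section 6, and Section 7 states conclusions.

**Notation.** Norms are Euclidean. We write $a\sim b$ if $a/b\to1$. Indices of sequences are usually omitted, and $O(\cdot)$, $o(\cdot)$ then refer to the sequence under consideration.

## 2 Background on regularized Taylor polynomials

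The point to be tested is the origin. It belongs to a closed convex set $C\subset\mathbb R^n$. The function $f$ satisfies $f(0)=0$ and has Lipschitz continuous derivatives of order $p$ near $0$. Its Taylor polynomial of order $p$ at $0$ is $T_p$.

For a set $S$ that contains the origin, define
$$\lambda_j(f,S)=\limsup_{x\to0,\ x\in S\setminus\{0\}}\frac{\max\{0,-f(x)\}}{\|x\|^j}\in[0,\infty],$$
with value $0$ if the origin is isolated in $S$. This quantity increases with $S$, and its value on a finite union is the largest of its values on the pieces. Moreover, $\lambda_j>0$ implies $\lambda_{j+1}=\infty$.

**Definition 2.1.** We denote by $\sigma_p(S)=\lambda_{p+1}(T_p,S)$ the infimum of the numbers $\sigma\ge0$ for which the origin is a local minimizer of $T_p(x)+\sigma\|x\|^{p+1}$ over $S$. The origin is *$p$-critical* over $S$ if $\sigma_p(S)<\infty$.

Thus, $p$-critical means $p$th-order $\sigma$-stationary for some $\sigma$, in the sense of [1, Definition 2.2]. Equivalently, $f(x)\ge-c\|x\|^{p+1}$ for some $c$ and all small $x\in S$.

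Every local minimizer is $p$-critical. Conversely, a $p$-critical point is a local minimizer of a function with the same derivatives as $f$ up to order $p$. Hence, by the argument of [1, Section 2], no necessary condition expressed in terms of those derivatives is stronger.

**Definition 2.2.** Consider a class of feasible sets in $\mathbb R^n$. Its *test dimension* $d_p$ is the smallest $d\ge1$ with the following property: for every $f$ and every $C$ in the class, if the origin is $p$-critical over $C\cap V$ for all subspaces $V$ with $\dim V\le d$, then it is $p$-critical over $C$. We denote by $d_p^*$ the smallest $d\ge1$ such that one always has $\sigma_p(C)=\sigma_p(C\cap V)$ for some $V$ with $\dim V\le d$.

Clearly $d_p\le d_p^*\le n$. Table 1 lists $d_p$.

**Counterexample.** Consider $f(x)=x_2^2-x_1^2x_2$, as in [1]. The origin is a local minimizer on every line, whereas $f(t,t^2/2)=-t^4/4$. So $\sigma_3>0$ and $\sigma_4=\infty$. Therefore $d_3^*\ge2$ and $d_4\ge2$ for all the classes in Table 1.

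Our lower bounds come from functions that are negative only where all the coordinates have different orders of magnitude.

**Definition 2.3.** A sequence that tends to $0$ in $\mathbb R^n$ is *separated* if its coordinates are eventually nonzero and can be ordered so that $x_{i+1}/x_i\to0$ for $i=1,\dots,n-1$. A set that contains $0$ is *thin* if some nonzero linear form is $O(\|x\|^2)$ on it as $x\to0$.

Proper subspaces are thin. So are $C^2$ hypersurfaces through the origin and, for $n\ge2$, short $C^2$ arcs that leave the origin with nonzero velocity.

**Theorem 2.1.** *A separated sequence has only finitely many terms in each proper subspace. If, in addition, $\|x\|^2=o(|x_n|)$, it has only finitely many terms in each thin set.*

*Proof:* Let $\ell(x)=\sum_i c_ix_i$ be nonzero and let $i$ be the first index with $c_i\ne0$. Then $\ell(x)\sim c_ix_i$, so $\ell(x)$ is eventually nonzero. Under the additional hypothesis, $|\ell(x)|/\|x\|^2\to\infty$. □

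## 3 Orders for which lines and planes suffice

Near one of its points, a polyhedron coincides with a polyhedral cone. We need a substitute, valid on such cones, for the splitting of the space into the kernel and the range of a semidefinite matrix. The quadratic growth implied by the next theorem is known [12], but we will use the decomposition itself.

**Theorem 3.1.** *Assume that $K$ is a polyhedral cone, $B$ is a symmetric bilinear form, and $Q(x)=B(x,x)\ge0$ on $K$. Then $K$ is a finite union of sets $Z+W$, where $Z,W\subset K$ are polyhedral cones such that*
$$Q=0\text{ on }Z,\qquad Q>0\text{ on }W\setminus\{0\},\qquad B\ge0\text{ on }Z\times W.$$

*Proof:* Intersecting with the orthants, we may assume that $K$ is pointed. A zero $z\in K$ of $Q$ minimizes $Q$ over $K$. Hence $B(z,\cdot)\ge0$ on $K$, and $B(z,\cdot)=0$ on the face that has $z$ in its relative interior.

In the relative interior of each nonzero face $F$ choose a point $b_F$, taking a zero of $Q$ whenever there is one. By barycentric subdivision, $K$ is the union of the cones generated by $b_{F_1},\dots,b_{F_s}$, over all chains $F_1\subset\dots\subset F_s$. For a given chain, let $Z$ be generated by those points that are zeros of $Q$, and $W$ by the others.

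If $b_F,b_{F'}$ are generators of $Z$ and $F\subset F'$, then $B(b_{F'},b_F)=0$. So $Q=0$ on $Z$. A nonzero point of $W$ lies in the relative interior of the largest face whose generator has a positive coefficient. By construction, $Q$ has no zero there. □

**Theorem 3.2.** *Assume that $f$ is a polynomial with $f(0)=0$ and $K$ is a polyhedral cone. Then there is a subspace $V$ such that $\lambda_j(f,K\cap V)=\lambda_j(f,K)$, with*

1. *$\dim V\le1$, if $j\le3$, or if $j=4$ and $\lambda_4(f,K)=\infty$;*
2. *$\dim V\le2$, if $j=4$;*
3. *$\dim V\le2$, if $j=5$ and $K=\mathbb R^n$.*

*Proof:* Let $f_i$ be the homogeneous part of degree $i$ of $f$, and write $f_2(x)=Q(x)=B(x,x)$. We may assume that $\lambda=\lambda_j(f,K)>0$. We first take $j\le4$. Note that $K$ may be replaced by any subcone on which $\lambda_j$ has the same value.

Suppose that $f_1$ is negative somewhere on $K$. Let $v$ minimize $f_1$ among the unit vectors of $K$. The ray through $v$ attains $\lambda_1$ and gives $\lambda_j=\infty$ for $j>1$, so we are done.

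Suppose instead that $f_1\ge0$ on $K$. After subdivision, $K$ has linearly independent generators. For $x\in K$, obtain $x'$ by deleting from its expansion the generators at which $f_1>0$. Since the gradient of $f-f_1$ vanishes at $0$, there is $c>0$ such that $f(x)\ge f(x')+c\|x-x'\|$ for small $x\in K$. If $f(x)<0$, this gives $f(x')\le f(x)$ and $\|x-x'\|=O(\|x'\|^2)$. Thus we may assume that $f_1=0$ on $K$, and then $j\ge2$.

If $Q$ is negative somewhere on $K$, the best ray settles the matter as before. Otherwise $j\ge3$, and we may take $K=Z+W$ as in Theorem 3.1. Consider any sequence $x=z+w\to0$ with $z\in Z$, $w\in W$, and $f(x)<0$. Put $r=\|x\|$. For some $c>0$ we have $c\|w\|^2\le Q(x)=O(r^3)$, so $w=o(r)$. Expanding,
$$f(x)=E+Q(w)+\nabla f_3(z)^Tw+f_4(x)+O(r\|w\|^2+r^5),\qquad E=2B(z,w)+f_3(z).\tag{1}$$

The directions $x/r$ accumulate only in $Z$, and $f(x)\ge f_3(x)-O(r^4)$. Hence, if $f_3$ is negative somewhere on $Z$, the best ray of $Z$ attains $\lambda_3$ and gives $\lambda_4=\infty$.

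It remains to consider $f_3\ge0$ on $Z$. Then $\lambda_3=0$, so $j=4$, and $E\ge0$. From (1) and $f(x)<0$ we obtain
$$w=O(r^2),\qquad E=O(r^4).\tag{2}$$
In particular $\lambda<\infty$, which completes the first statement.

Choose the sequence so that $f(x)/r^4\to-\lambda$, $z/r\to v\in Z$, and $w/r^2\to\omega\in W$. Then $\|v\|=1$ and $2B(v,\omega)+f_3(v)=\lim E/r^3=0$. Since $E\ge0$, (1) gives
$$P(v,\omega):=Q(\omega)+\nabla f_3(v)^T\omega+f_4(v)\le-\lambda .$$
The parabola $tv+t^2\omega$, $t\ge0$, lies in $K$, and $f=t^4P(v,\omega)+O(t^5)$ along it. So the span of $v$ and $\omega$ proves the second statement.

Finally, let $j=5$ and $K=\mathbb R^n$. If $\lambda_4>0$, the subspace just found gives $\lambda_5=\infty$. Otherwise $f_1=0$, $Q$ is positive semidefinite, and the odd function $f_3$ vanishes on the kernel $Z$ of $Q$. Let $W=Z^\perp$. For some polynomial $R$,
$$f(tv+t^2\omega)=t^4P(v,\omega)+t^5R(v,\omega)+O(t^6),$$
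uniformly for bounded $(v,\omega)\in Z\times W$. Also, $P\ge0$ because $\lambda_4=0$.

Take a sequence with $f(x)<0$ and $f(x)/r^5\to-\lambda$. Estimate (2) still holds, so we may assume that $(z/r,w/r^2)\to(v,\omega)$. The inequality $f(x)<0$ forces $P(v,\omega)=0$, and $P\ge0$ forces $R(v,\omega)\le-\lambda$. The span of $v$ and $\omega$ again attains $\lambda$. □

## 4 Orders for which the whole space is needed

### 4.1 A family of polynomials

Fix integers $a\ge2$ and $m\ge1$, and put $N=a^m$. For $\xi=(\xi_0,\dots,\xi_m)$ define
$$G(\xi)=\sum_{i=1}^{m-1}\left(\xi_0^{a-1}\xi_{i+1}-\xi_i^a\right)^2+\xi_m^{2a}.$$
This form vanishes exactly on the $\xi_0$-axis. With $u_i=\xi_i/\xi_0$ we have $G(\xi)=\xi_0^{2a}g(u)$, where
$$g(u)=\sum_{i=1}^{m-1}(u_{i+1}-u_i^a)^2+u_m^{2a}.$$
Such chains are the standard source of large Łojasiewicz exponents; see [11].

For a multi-index $\alpha=(\alpha_0,\dots,\alpha_m)$, write
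$$|\alpha|=\sum_{i=0}^m\alpha_i,\qquad u^\alpha=\prod_{i=1}^mu_i^{\alpha_i},\qquad \nu(\alpha)=\sum_{i=1}^m\alpha_ia^{i-1}.$$
We call $\alpha$ *reduced* if $\alpha_i\le a-1$ for all $i\ge1$. By uniqueness of expansions in base $a$, a reduced multi-index is determined by the pair $(|\alpha|,\nu(\alpha))$, and $\nu(\alpha)<N$.

Put $t=u_1$. As $u\to0$, induction on $i$ gives $u_i=t^{a^{i-1}}+O(\sqrt g)$. Therefore,
$$u^\alpha=t^{\nu(\alpha)}+O(\sqrt g).\tag{3}$$
The error is $o(1)\sqrt g$ if $u^\alpha$ has degree at least two, because its gradient then vanishes at $0$.

Let $A$ be a finite set of nonzero reduced multi-indices that contains the $m+1$ multi-indices with $|\alpha|=1$. The variables will be $x=(x_\alpha)_{\alpha\in A}$, and $\xi$ will be the subvector of those with $|\alpha|=1$. Define
$$\Phi(x)=G(\xi)+\sum_{\alpha\in A}(x_\alpha-\xi^\alpha)^2 .$$
The terms with $|\alpha|=1$ vanish identically. The Hessian of $\Phi$ at $0$ is positive semidefinite, with nullity $m+1$.

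**Theorem 4.1.** *Assume that $p=2a+e$ with $e\in\{1,2\}$, and that $|\alpha|\le p/2$ for all $\alpha\in A$. Let $\beta$ be a multi-index with $|\beta|=p$ such that $M=\nu(\beta)$ satisfies $0<(e+1)M<2N$. Then the polynomial $f(x)=\Phi(x)-\xi^\beta$, which coincides with $T_p$, has the following properties.*

1. *The origin is not $p$-critical over $\mathbb R^A$.*
2. *Suppose that $\nu(\alpha)<M$ for all $\alpha\in A$, and $2\nu(\alpha)<M$ for those with $|\alpha|=a+1$. Let $\sigma>0$. Then every sequence of nonzero points $x\to0$ with $f(x)+\sigma\|x\|^{p+1}\le0$ is separated and satisfies $\|x\|^2=o(|\xi_m|)$.*
3. *Suppose that $e=1$ and $\nu(\alpha)\le M$ for all $\alpha\in A$. Then the origin is $p$-critical over every proper subspace.*

*Proof:* For small $t>0$ take $u_i=t^{a^{i-1}}$, $\xi_0=(2t^{2N-M})^{1/e}$, and $x_\alpha=\xi^\alpha$. Then $\|x\|\sim\xi_0$ and
$$f(x)=\xi_0^{2a}\left(t^{2N}-\xi_0^et^M\right)=-\tfrac12\xi_0^pt^M .$$
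Since $(e+1)M<2N$, we have $t^M/\xi_0\to\infty$. This proves the first statement.

For the other two, consider nonzero points $x\to0$ with
$$f(x)+\sigma\|x\|^{p+1}\le0.\tag{4}$$
In the second statement $\sigma$ is fixed. In the third we let $\sigma\to\infty$ along the sequence. A subspace over which the origin is not $p$-critical would contain a sequence of the latter kind. By Theorem 2.1, the third statement follows if these sequences are also separated.

By (4), $\xi\ne0$ and $G(\xi)\le\|\xi\|^p$. So $G(\xi/\|\xi\|)\to0$, which implies that eventually $\xi_0\ne0$, and that $u\to0$. Put $r=|\xi_0|$, $b=|u^\beta|$, and $\rho=\sqrt{r^eb}$. Dividing (4) by $r^{2a}$, we get
$$g(u)+r^{-2a}\sum_{\alpha\in A}(x_\alpha-\xi^\alpha)^2+\sigma r^{e+1}\le r^eb .$$
Hence,
$$0<r\le b/\sigma,\qquad \sqrt g\le\rho,\qquad |x_\alpha-\xi^\alpha|\le r^a\rho.\tag{5}$$

If $\sigma\to\infty$, then $r$ and $\rho$ are $o(b)$, and (3) gives $b\sim|t|^M$.

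If $\sigma$ is fixed, then $r$ and $\rho$ are $O(b)$. The hypothesis applied to the multi-index of $\xi_m$ says that $M>a^{m-1}$, so $u^\beta$ has degree at least two. The refined form of (3) again gives $b\sim|t|^M$.

In both cases $t\neq0$ eventually, and the respective hypothesis on $\nu$ yields
$$r=o(|t|^{\nu(\alpha)})\quad\text{and}\quad\rho=o(|t|^{\nu(\alpha)})\qquad\text{for all }\alpha\in A.\tag{6}$$

We claim that
$$|x_\alpha|\sim r^{|\alpha|}|t|^{\nu(\alpha)}\qquad\text{for all }\alpha\in A.\tag{7}$$
By (3), (5), and (6), this is true with $\xi^\alpha$ in place of $x_\alpha$. If $|\alpha|\le a$, their difference is at most $r^a\rho$, which is negligible by (6). If $|\alpha|=a+1$, then $e=2$ and the difference is at most $r^{a+1}\sqrt b$, which is negligible because $2\nu(\alpha)<M$.

Order $A$ lexicographically by the distinct pairs $(|\alpha|,\nu(\alpha))$. By (7), the ratio of a later coordinate to $x_\alpha$ is $O(|t|)$ if the degrees agree, and $O(r/|t|^{\nu(\alpha)})$ otherwise. Both tend to zero, so the sequence is separated. Finally, (6) and (7) give $\|x\|^2\sim r^2=o(|\xi_m|)$. □

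**Corollary 4.1.** *Let $n\ge3$, $m=n-1$, and*
$$F(\xi)=\sum_{i=1}^{m-1}(\xi_0\xi_{i+1}-\xi_i^2)^2+\xi_m^4-\xi_0^3\xi_{m-1}\xi_m+\|\xi\|^6 .$$
*Then the origin is a strict local minimizer of $F$ on every thin subset of $\mathbb R^n$, but it is not $p$-critical over $\mathbb R^n$ for any $p\ge5$.*

*Proof:* Apply Theorem 4.1 with $a=2$, $e=1$, $\sigma=1$, and $A=\{\alpha:|\alpha|=1\}$. Here $\nu(\alpha)\le N/2<M=3N/4$. The first claim follows from Theorem 2.1, and the second from $\lambda_6(F,\mathbb R^n)=\infty$. □

For example, if $n=3$, the fifth-order Taylor polynomial of $F$ is
$$(\xi_0\xi_2-\xi_1^2)^2+\xi_2^4-\xi_0^3\xi_1\xi_2 .$$
Along the cusp $2(t^5,t^6,t^7)$ it equals $-16t^{28}$, whereas the regularization term has order $t^{30}$.

### 4.2 Constrained problems

One active bound lowers the order at which the jump occurs, because an odd power can then take the place of a square.

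**Theorem 4.2.** *Assume that $a=2$ and that every $\alpha\in A$ satisfies $|\alpha|\le2$ and $\nu(\alpha)<3N/4$. Consider the quartic*
$$f(x,z)=z^3+\Phi(x)-z\xi_0^2\xi_m\quad\text{on the half-space }z\ge0 .$$
*Then the origin is not $4$-critical, although $\sigma_4=0$ on the intersection of the half-space with every proper subspace.*

*Proof:* Take $u_i=t^{2^{i-1}}$ with $t>0$, and put $b=u_m$, $\xi_0=27b^5$, $z=3b^3\xi_0$, and $x_\alpha=\xi^\alpha$. Then $\|(x,z)\|\sim\xi_0$ and $f=-\xi_0^4b^4=-\xi_0^5/(27b)$. So the origin is not $4$-critical.

Now fix $\sigma>0$ and consider nonzero feasible points $(x,z)\to0$ with $f+\sigma\|(x,z)\|^5\le0$. Necessarily $z>0$ and $\xi_0\xi_m\ne0$. Also, $z^2\le\|\xi\|^3$, whence $G(\xi)\le\|\xi\|^{9/2}$ and $u\to0$. Put $r=|\xi_0|$, $b=|u_m|$, and $\zeta=z/r$. Dividing by $r^3$,
$$\zeta^3+rg(u)+r^{-3}\sum_{\alpha\in A}(x_\alpha-\xi^\alpha)^2+\sigma r^2\le r\zeta b .$$
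Thus $r\le\zeta b/\sigma$ and $\zeta^2\le rb$, so $\zeta\le b^2/\sigma$. It follows that $\sqrt g=O(b^{3/2})$ and $x_\alpha-\xi^\alpha=O(r^2b^{3/2})$.

By (3), $b\sim|t|^{N/2}$. Since $\nu(\alpha)<3N/4$, relation (7) holds. Moreover, $\zeta=o(b)$ and $r=o(\zeta)$, that is, $z=o(|\xi_m|)$ and $r^2=o(z)$. Placing $z$ between the variables of degree one and those of degree two, we see that the sequence is separated. Theorem 2.1 completes the proof. □

With $A=\{\alpha:|\alpha|=1\}$ this gives an example in every dimension $n=m+2\ge3$. The smallest one is $z^3+\xi_1^4-z\xi_0^2\xi_1$.

For general convex sets the difficulty can be placed in the constraint. We use Asplund's observation [3] that $\|\xi\|^2$ minus a squared distance function is convex.

**Theorem 4.3.** *For every $n\ge3$ there are a quadratic $f$ and a closed convex set $C\subset\mathbb R^n$ such that the origin is a local minimizer of $f$ over $C\cap V$ for every proper subspace $V$, but is not $p$-critical over $C$ for any $p\ge2$.*

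*Proof:* Let $m=n-2$ and $\theta_i=1+i/(4m)$ for $i=0,\dots,m$. Define
$$H=\left\{\xi\in\mathbb R^{m+1}:\ \xi_0>0,\ \ \tfrac12\xi_0^{\theta_i}<\xi_i<2\xi_0^{\theta_i}\ \text{ for }i=1,\dots,m\right\},$$
and let $\delta(\xi)$ be the distance from $\xi$ to the complement of $H$. The function
$$\varphi(\xi)=\|\xi\|^2-\delta(\xi)^2=\sup_{\eta\notin H}\left(2\eta^T\xi-\|\eta\|^2\right)$$
is convex and vanishes at $0$. Take $C=\{(\xi,z):z\ge\varphi(\xi)\}$ and $f(\xi,z)=z-\|\xi\|^2$.

Consider feasible points tending to $0$ with $f<0$. Since $f\ge-\delta(\xi)^2$, we have $\xi\in H$. Also $\delta(\xi)\le\xi_m=o(\xi_0)$, so $z\sim\xi_0^2$. The sequence is therefore separated, in the order $\xi_0,\dots,\xi_m,z$. This proves the first claim.

For small $t>0$, the point with $\xi_i=t^{\theta_i}$ satisfies $\delta(\xi)\ge t^{5/4}/10$. Taking $z=\varphi(\xi)$ gives $f\le-t^{5/2}/100$ and $\|(\xi,z)\|\sim t$. Hence $\lambda_3(f,C)=\infty$. □

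**Corollary 4.2.** *For $n\ge3$, the test dimension $d_p$ is given by Table 1. The same table gives $d_p^*$, except that $d_3^*=2$ in the first two rows.*

*Proof:* For $p=1$, either $T_1\ge0$ on $C$ and $\sigma_1=0$, or some feasible segment gives $\sigma_1=\infty$. The other entries smaller than $n$ follow from Theorem 3.2, applied to $T_p$ with $j=p+1$, and from the counterexample in Section 2. The entries $n$ follow from Corollary 4.1 and Theorems 4.2 and 4.3, since a box may coincide near the origin with the whole space or with a half-space. □

## 5 Dependence on the degeneracy

The examples behind the first two rows of Table 1 have zero Hessian when the entry is $n$. We now ask which dimension is needed if $n$ is arbitrary but few directions are degenerate. In this section $p\ge2$ and $C$ is a box with nonempty interior.

**Assumption 1.** The origin is first-order stationary, and the Hessian with respect to the free variables is positive semidefinite.

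If Assumption 1 fails, a line shows that the origin is not $p$-critical. If it holds, the *degeneracy* $\kappa$ is the nullity of that Hessian plus the number of active bounds whose partial derivative is zero. We write
$$q=\lfloor p/2\rfloor,\qquad D=\binom{\kappa+q}{q}-1 .$$

The following upper bound is a consequence of the classical elimination of nondegenerate variables [8, 9].

**Theorem 5.1.** *Suppose that Assumption 1 holds. Then there is a subspace $V$ with $\dim V\le D$ such that the origin is $p$-critical over $C$ if and only if it is $p$-critical over $C\cap V$.*

*Proof:* Consider the variables at an active bound whose partial derivative is nonzero. Near the origin, setting them to zero increases neither $T_p$ nor the norm. So we fix them at zero.

Split the remaining variables orthogonally as $(\xi,y)$, where $y$ belongs to the range of the free Hessian and $\xi\in\mathbb R^\kappa$. Locally, the constraints involve only $\xi$, and $\nabla^2_{yy}T_p$ is positive definite. By the implicit function theorem, there is an analytic map $Y$ with $Y(0)=0$ and $\nabla_yT_p(\xi,Y(\xi))=0$. Near the origin,
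$$0\le T_p(\xi,y)-T_p(\xi,Y(\xi))\le c\|y-Y(\xi)\|^2 .$$

Let $Y_q$ be the Taylor polynomial of order $q$ of $Y$. The polynomial map $\xi\mapsto(\xi,Y_q(\xi))$ has no constant term, so it has at most $D$ nonzero vector coefficients. Let $V$ be their span. If the origin is $p$-critical over $C\cap V$, then, for small feasible $(\xi,y)$,
$$T_p(\xi,y)\ge T_p(\xi,Y(\xi))\ge T_p(\xi,Y_q(\xi))-O(\|\xi\|^{2q+2})\ge-O(\|\xi\|^{p+1}),$$
because $2q+2\ge p+1$. The converse is immediate. □

**Remark.** The coefficients of $Y_q$ are obtained, degree by degree, from $D$ linear systems with the same matrix $\nabla^2_{yy}T_p(0)$.

Theorem 5.1 uses a single subspace, built without any search for descent. One could hope to reduce the dimension considerably by examining all subspaces. This is indeed the case for unconstrained problems with $p=4$, where planes suffice for every $\kappa$. We now show that, from the jump on, almost nothing can be saved.

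For $\kappa\ge1$, let $\Delta_p(\kappa)$ be the test dimension for all box-constrained problems that satisfy Assumption 1 with degeneracy $\kappa$, in any number of variables.

**Theorem 5.2.** *Assume that $p\ge4$. Then $\Delta_p(1)=\lfloor p/2\rfloor$. For odd $p$,*
$$D-\kappa+1\le\Delta_p(\kappa)\le D.\tag{8}$$
*Moreover, regardless of parity,*
$$\Delta_p(\kappa)/D\to1\quad\text{as }p+\kappa\to\infty.\tag{9}$$
*For $p\ge5$, the same statements hold for unconstrained problems.*

*Proof:* The upper bounds follow from Theorem 5.1. To prove that $\Delta_p(\kappa)\ge n$, it suffices to give a problem with $n$ variables and degeneracy $\kappa$ that passes the test on every proper subspace and fails it on the whole space.

*Case $\kappa=1$.* In $q=D$ variables, take
$$f=\sum_{j=2}^q(y_j-\xi^j)^2-\tfrac14\xi^{2q}.$$
The curve $y_j=\xi^j$ shows that the origin is not $p$-critical. Small points with $f<0$ satisfy $|y_j-\xi^j|<|\xi|^j/2$. So any sequence of them that tends to $0$ is separated, and the origin is a local minimizer on every proper subspace. From now on, $\kappa\ge2$.

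*Case $p$ odd.* Apply Theorem 4.1 with $m=\kappa-1$, $a=q$, $e=1$, and
$$\xi^\beta=\xi_0^{a+1}\xi_{m-1}\xi_m^{a-1}.$$
Let $A$ consist of all reduced multi-indices with $1\le|\alpha|\le a$. Only the monomials $\xi_1^a,\dots,\xi_m^a$ are excluded, so $|A|=D-\kappa+1$. The largest value of $\nu$ on $A$ is attained at $\xi_{m-1}\xi_m^{a-1}$. It equals $M$, and $0<M<N$. The first and third statements of Theorem 4.1 give (8). Since $D\ge\max\{\kappa^2/2,\kappa q\}$, (9) follows for odd $p$.

*Case $p$ even, $\kappa$ fixed, and $p\to\infty$.* Take the preceding example for order $p-1$, so that $a=q-1\ge3$. Remove from $A$ the multi-indices with $\nu(\alpha)=M$. There are at most two, and none has $|\alpha|=1$. By the second statement of Theorem 4.1, the polynomial $f+\|x\|^p$ has a local minimizer at $0$ on every proper subspace. On the whole space its $\lambda_p$ is infinite, so the origin is not $p$-critical. Hence,
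$$\Delta_p(\kappa)\ge\binom{\kappa+q-1}{\kappa}-\kappa-2=\frac{q}{\kappa+q}(D+1)-\kappa-2\sim D .$$

*Case $p\ge6$ even and $\kappa\to\infty$.* Take $m=\kappa-1\ge3$, $a=q-1$, $e=2$, $h=\lfloor a/2\rfloor$, and
$$\xi^\beta=\xi_0^{p-h-1}\xi_1\xi_m^h.$$
Then $M=ha^{m-1}+1$ exceeds both $a^{m-1}$ and $N/3$. Also $3M\le3N/2+3<2N$, since $N\ge8$. Let $A$ consist of the multi-indices with $|\alpha|=1$ and the reduced ones with $2\le|\alpha|\le q$ and $2\nu(\alpha)<M$. By the first two statements of Theorem 4.1, $\Delta_p(\kappa)\ge|A|$.

To estimate $|A|$, choose $\alpha$ uniformly among the $D+1$ multi-indices with $|\alpha|\le q$. By symmetry with the slack $q-|\alpha|$, each $\alpha_i$ has mean $q/(\kappa+1)$. So the mean of $\nu(\alpha)$ is
$$\frac{a+1}{\kappa+1}\cdot\frac{N-1}{a-1}\le\frac{3N}{\kappa+1}.$$
By Markov's inequality, $2\nu(\alpha)\ge M$ has probability at most $18/(\kappa+1)$.

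At most $m(\kappa+1)+1=\kappa^2$ multi-indices are zero or not reduced. Since $D+1\ge\binom{\kappa+3}{3}$, their proportion is at most $6/(\kappa+1)$. Therefore, uniformly in $p$,
$$\Delta_p(\kappa)\ge\left(1-\frac{24}{\kappa+1}\right)(D+1).$$

*Case $p=4$ and $\kappa\to\infty$.* Apply Theorem 4.2 with $m=\kappa-2\ge2$. Let $A$ contain all reduced multi-indices of degrees one and two, except that of $\xi_{m-1}\xi_m$. The problem has degeneracy $\kappa$ and $\binom\kappa2+1$ variables, while $D=\kappa(\kappa+3)/2$.

Every sequence of pairs with $p+\kappa\to\infty$ has a subsequence covered by one of these cases, which proves (9). Only the last case uses an active constraint. □

For instance, at a point with $\kappa=10$, unconstrained fourth-order stationarity can always be verified on planes. At fifth order, the necessary dimension lies between $56$ and $65$.

## 6 Discussion

The examples of Section 4 do not say that low-dimensional searches are useless. Every point with a smaller function value lies on some line through the origin. What happens is that the neighborhood on which the origin is optimal has no radius that is valid for all subspaces. This suggests that the *global* solution of subproblems, assumed in [1, Theorem 4.4], can compensate for their small dimension. The next theorem confirms it, using dense directions as in direct search [4].

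**Theorem 6.1.** *Assume that $C$ is a compact box with nonempty interior and $f$ has continuous derivatives up to order $p$. Let $T_p(x,\cdot)$ be the Taylor polynomial at $x$, and suppose that $f(x+s)\le T_p(x,x+s)+L\|s\|^{p+1}$ for $x,x+s\in C$. Fix $\sigma>L$ and define*
$$\mu(x,s)=T_p(x,x+s)+\sigma\|s\|^{p+1}-f(x).$$
*Let the unit vectors $v^k$ visit each nonempty open subset of the sphere infinitely often, with bounded gaps. Given $x^0\in C$, let $x^{k+1}=x^k+s^k$, where $s^k$ globally minimizes $\mu(x^k,\cdot)$ among the feasible multiples of $v^k$. Then every limit point $x^*$ satisfies $\mu(x^*,s)\ge0$ for all feasible $s$. In particular, it is $p$-critical over $C$.*

*Proof:* We have $\mu(x^k,s^k)\le0$ and
$$f(x^{k+1})-f(x^k)\le\mu(x^k,s^k)-(\sigma-L)\|s^k\|^{p+1}.$$
Since $f$ is bounded below on $C$, both $s^k$ and $\mu(x^k,s^k)$ tend to zero.

Suppose that $\mu(x^*,s)<0$ for a feasible $s$. By continuity, we may take $x^*+s$ interior to $C$. Then there is $\varepsilon>0$ such that, for $x\in C$ near $x^*$ and unit $v$ near $s/\|s\|$, the step $\|s\|v$ is feasible and $\mu(x,\|s\|v)\le-\varepsilon$. Since the steps tend to zero and the gaps are bounded, $(x^k,v^k)$ is such a pair infinitely often. This contradicts $\mu(x^k,s^k)\to0$. □

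Suitable directions exist: given a dense sequence $w_0,w_1,\dots$ on the sphere, take $v^k=w_j$ when $2^j$ is the largest power of two that divides $k+1$.

Our results also bear on two other ways of formulating high-order conditions.

1. One may examine $f$ along feasible arcs, as in [5, 6]. The proof of Theorem 3.2 shows that rays and parabolas detect every failure of $p$-criticality for $p\le4$ without constraints, and for $p\le3$ on polyhedra. At the next order in each case, Corollary 4.1 and the proof of Theorem 4.2, with $A=\{\alpha:|\alpha|=1\}$, give failures that no $C^2$ arc with nonzero initial velocity detects.

2. One may require only $f(x)\ge-o(\|x\|^p)$, as in [2]. This is the condition $\lambda_p(T_p,C)=0$. Theorem 3.2 and the same examples determine its test dimensions. For $p=1,2,3,\dots$ they are $1,1,1,2,2,n,n,\dots$ without constraints, and $1,1,1,2,n,n,\dots$ on boxes.

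## 7 Conclusions

The dimension needed to verify high-order stationarity does not grow gradually with the order. It is at most two until the order reaches five for unconstrained problems, four for boxes, or two for convex sets. From that order on, no family of proper subspaces is sufficient. For box-constrained problems, the relevant parameter is then the degeneracy, and the subspace obtained by eliminating the nondegenerate variables has asymptotically optimal dimension.

We have not determined $\Delta_p(\kappa)$ exactly for $p\ge4$ and $\kappa\ge2$. For odd $p$, the gap of $\kappa-1$ in (8) corresponds to the $\kappa-1$ squares that make up $G$. It would be interesting to know whether nonnegative forms that are not sums of squares can close it.
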